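# Optimization in Arrangements by Pruning Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langerman and Steiger showed how to minimize a planar function tied to an arrangement of $n$ lines, or to the lines spanned by $n$ points, given one routine that optimizes within a cell and another that discards halfplanes. We give short proofs of their three theorems, with the same or smaller time bounds. For points, the algorithm prunes a random sample of $n$ spanned lines, lists the surviving lines by insertion sort, and prunes once more. The theorem on witness halfplanes needs a condition that the original proof relies on but does not list as a hypothesis. We prove it under that condition, and under an alternative suited to Tukey depth. We also show that some such condition is necessary if the function is accessible only through the routines.

## 1 Introduction

Let $L$ be a set of $n$ lines in the plane and let $P=\{p_1,\dots,p_n\}$ be a set of $n$ points. The *arrangement of $P$* is formed by the $\binom n2$ *spanned lines* $\ell_{ij}=p_ip_j$. The *faces* of an arrangement are its open cells, open edges and vertices. We wish to minimize a function $f:R^2\to R$, written $f_L$ or $f_P$ according to the arrangement it belongs to, without building that arrangement. Langerman and Steiger [14] proposed to do so with the following tools.

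**Cell:** Minimizes $f$ over a closed cell, or over a closed interval of a line that lies within a closed cell, in time $T_C(n)$.

**Sidedness:** For a query line, names a closed side that contains an optimum, in time $T_S(n)$.

**Restricted sidedness:** Does the same for $f_L$ within a given convex polygon that contains an optimum. The time is $T_R(m)$ if $m$ lines of $L$ pass through the polygon.

**Witness:** For a query point $q$, reports $f(q)$ and a halfplane containing $q$ on which $f\ge f(q)$, in time $T_W(n)$. This tool is meant for *level convex* functions, those whose sublevel sets are convex.

We use the real RAM and three conventions that are implicit in [14]. The minima we ask for are attained. The sides named during one run have an optimum in common, which is automatic if the optimum is unique. Finally, $T_R(m)/m$ is nondecreasing, so that costs sum geometrically.

A witness tool will be required to satisfy one of two conditions.

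**(A)** The tool accepts queries $p+\varepsilon d$ with $\varepsilon>0$ infinitesimal, and the limit of its answer as $\varepsilon\to0$ can be read off. If $p$ minimizes $f$ on a line with direction $d$, then $p$ is not interior to the witnesses at $p\pm\varepsilon d$.

**(B)** The witness at each point contains the entire face in which that point lies.

The proof of Lemma 8 in [14] takes (A) for granted. The second sentence of (A) holds automatically if $f$ is level convex and constant on no segment, since then $f(p\pm\varepsilon d)>f(p)$. Condition (B) serves step functions.

**Theorem 1.** *Let $f_L$ have a cell tool. An optimum can be found deterministically in time $O(n+T_R(n)+T_C(n))$ with a restricted sidedness tool, and in time $O(n+T_S(n)\log n+T_C(n))$ with a sidedness tool.*

**Theorem 2.** *Let $f_P$ have a cell tool and a sidedness tool. An optimum can be found in expected time $O(n\log n+T_S(n)\log n+T_C(n))$.*

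**Theorem 3.** *Let $f_P$ be level convex, with a cell tool and a witness tool that satisfies (A) or (B). An optimum can be found in expected time $O((n+T_W(n))\log^2n+T_C(n)\log n)$. Under (B), the cell tool and the $T_C$ term can be dropped.*

The bounds stated in [14] for Theorems 2 and 3 have $n\log^3n$ where ours have $n\log n$ and $n\log^2n$. Theorem 3 is worded there with neither (A) nor (B). We do not prove that wording, and Section 4.5 shows that no algorithm using only the tools can achieve it.

The proofs in [14] draw on ham-sandwich cuts, centerpoints, duality and vertex selection. They also sample afresh from an implicit set of lines in each of $O(\log n)$ rounds, using a vertex counting algorithm. Another route to Theorem 2 combines Cole's parametric search [8] with weighted multidimensional search [1]. It needs a parallel sorting algorithm of logarithmic depth and a weighting scheme, as does the randomized form of Cole's method [11].

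Our proofs use linear-time selection [5], sorting and one union bound. Two observations make this possible. A single sample of pairs, drawn before the search starts, leaves few enough lines to write down. And since the resulting search works whatever answers it receives, it can also perform the search along a line that Theorem 3 requires.

The ingredients are known. Section 3 is the planar search of Megiddo [16] and Dyer [10], proved in full, and we claim no novelty for it. Searching a sample and then enumerating what is left appears in slope selection [9, 15], which also uses inversions, and in linear programming [7] and Fréchet distance [12]. Ashur and Har-Peled [4] use it with a separation oracle on explicitly given lines. The union bound is the usual $\varepsilon$-net argument [13]. Obtaining sidedness from a line search and infinitesimal probes is the plan of [14].

Section 2 checks (A) and (B) on two applications. The theorems are proved in Sections 3 and 4.1–4.3. Section 4.4, on which those proofs do not depend, supplies the derandomization announced in [14].

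All our algorithms keep a nonempty open convex polygon $Q$, initially the plane. To *cut* along a line that meets $Q$, we ask a *guide* to name a side, and we keep the part of $Q$ strictly on that side. Cutting along a line that misses $Q$ does nothing. Thus the closure $\overline Q$ is the intersection of the closed sides named so far. The guide may be any procedure at all. A run will make $O(\log n)$ cuts, so maintaining $Q$ costs $O(\log^2n)$, which we ignore. The guide's time is counted separately.

## 2 Some Applications

The applications in [14] that rest on sidedness carry over unchanged. We look at two that rest on witnesses, without claiming new bounds for them.

**1. Tukey median:** The depth $\tau(q)$ is the least number of points of $P$ in a closed halfplane containing $q$, and we minimize $f=-\tau$. The bound in [14] is $O(n\log^3n)$. Chan later obtained expected time $O(n\log n)$ (see [6]). His method needs a decomposition into subproblems, which the tools above do not provide. Theorem 3 recovers the bound of [14] through the following fact.

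**Lemma 1.** *If $n\ge7$ and no three points of $P$ are collinear, then $-\tau$ has a witness tool satisfying (B), with $T_W(n)=O(n\log n)$.*

*Proof.* A radial sort about $q$ gives $k=\tau(q)\le(n+1)/2$ and a closed halfplane $h\ni q$ holding $k$ points. The convex hull of $P\setminus h$ has at least three vertices and does not contain $q$. So $q$ lies in the open halfplane $g$ beyond one of its edges. Since $g$ holds at most $k$ points of $P$, we have $\tau\le k$ on $g$. Since $g$ is bounded by a spanned line, it contains the face of $q$. □

**2. Oja median:** Here $f(q)$ is the total area of the triangles $qp_ip_j$, and an $O(n\log^3n)$ algorithm is given in [3]. This function is convex. For any convex $f$, a nonzero subgradient $v$ at $q$ gives the witness $\{x:\langle v,x-q\rangle\ge0\}$, in whose interior $f>f(q)$. Such witnesses satisfy the second sentence of (A). A zero subgradient identifies an optimum and ends the search.

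## 3 Arrangements of lines

### 3.1 Pairing

**Lemma 2 (Megiddo, Dyer).** *Given a list of $m$ lines, possibly with repetitions, two cuts and $O(m)$ time suffice to identify at least $m/8$ entries that miss the resulting $Q$.*

*Proof.* Let $k=\lceil m/2\rceil$. Choose affine coordinates in which no listed line is vertical and the $k$th smallest slope is $0$. Match the $k$ lines of smallest slope with the $k$ lines of largest slope, matching the middle line with itself if $m$ is odd.

Give each pair a point $z$. If the two slopes differ, $z$ is the intersection of the two lines. Otherwise both lines are horizontal, and $z$ is any point of the first. A line through $z$ of slope $\le0$ misses the open northeast and southwest quadrants at $z$, and one of slope $\ge0$ misses the other two. Hence each open quadrant at $z$ is missed by a line of the pair.

Cut along the vertical line through the median of the $k$ points. At least $k/2$ of them lie on the closed side away from $Q$. Cut along the horizontal line through the median of these. At least $k/4$ of them lie on its closed side away from $Q$ as well. For each of these last points, $Q$ lies in a known open quadrant at the point, so a known line of its pair misses $Q$. □

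### 3.2 Line pruning

> **Algorithm Clear($S$)**
> **while** $S$ is not empty, apply Lemma 2 to $S$ and delete the entries it identifies.

After $t$ rounds at most $(7/8)^t|S|$ entries remain. So Clear takes $O(|S|)$ time and $O(1+\log|S|)$ cuts, and afterwards every line of the original list misses $Q$.

*Proof of Theorem 1.* Run Clear($L$) with the sidedness tool as guide. Then $Q$ lies in a cell and $\overline Q$ contains an optimum, so one call to the cell tool finishes. With restricted sidedness, pass $\overline Q$ to the tool. After $t$ rounds at most $(7/8)^tn$ lines meet $Q$, so the tests cost at most $2\sum_{t\ge0}(7/8)^tT_R(n)=O(T_R(n))$. □

## 4 Arrangements of points

### 4.1 Crossings are inversions

The vertical lines through the points $p_i=(x_i,y_i)$ divide the plane into open *slabs*. For $q=(x,y)$ in a slab, let $s_i(q)$ be the slope of the line $qp_i$. Let $\pi(q)$ be the ordering of $P$ by these slopes, with ties broken by index. An *inversion* of two orderings is a pair $\{i,j\}$ on which they disagree.

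**Lemma 3.** *Let $q,q'$ lie in the same slab. If $\ell_{ij}$ strictly separates $q$ from $q'$, then $\{i,j\}$ is an inversion of $\pi(q)$ and $\pi(q')$. If $\ell_{ij}$ misses the segment $qq'$, it is not.*

*Proof.* We have

$$s_i(q)-s_j(q)=\frac{(y_i-y)(x_j-x)-(y_j-y)(x_i-x)}{(x_i-x)(x_j-x)}.\tag{1}$$

The denominator has constant sign on the slab. The numerator is an affine function of $q$ that vanishes exactly on $\ell_{ij}$. □

If two orderings have $k$ inversions, insertion sort turns one into the other in $O(n+k)$ time, and its swaps list the inversions.

We will compare the orderings at the corners of $Q$. As $Q$ is open and may be unbounded, we take the corners slightly inside it. If $Q$ is given by affine inequalities $g_s>0$, its *corners* are the vertices of

$$Q_\varepsilon=\{q: g_s(q)\ge\varepsilon\text{ for all }s\}\cap[-1/\varepsilon,1/\varepsilon]^2$$

for sufficiently small $\varepsilon>0$. They lie in $Q$. Every spanned line that meets $Q$ meets the interior of $Q_\varepsilon$, and so strictly separates two corners. No value of $\varepsilon$ has to be computed. The coordinates of a corner have the form $a/\varepsilon+b+c\varepsilon$, so each comparison is decided in constant time by a leading coefficient.

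### 4.2 Pruning twice

> **Algorithm Locate($P$)**
> 1. Draw a list $R$ of $n$ pairs $\{i,j\}$, uniformly and independently.
> 2. Run Clear on the lines $\ell_{ij}$ with $\{i,j\}\in R$, together with the vertical lines through the points of $P$.
> 3. Cut along the vertical line through each vertex of the polygon left by Step 2.
> 4. Compute $\pi(q)$ at each corner $q$ of $Q$. For every two corners, list the inversions by insertion sort. Let $S$ be the list of the corresponding lines.
> 5. Run Clear($S$).

**Lemma 4.** *For every guide, Locate makes $O(\log n)$ cuts, takes $O(n\log n)$ expected time, and leaves $Q$ inside a cell of the arrangement of $P$.*

*Proof.* After Step 2, $Q$ lies in a slab and has $O(\log n)$ vertices. After Step 3 its upper and lower boundaries have no bends, so it has at most four sides and at most eight corners. A spanned line that meets $Q$ strictly separates two corners, and so belongs to $S$ by Lemma 3. Hence no spanned line meets $Q$ after Step 5. Since $|S|=O(n^2)$, there are $O(\log n)$ cuts in all. The time is $O(n\log n+|S|)$.

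It remains to bound the expectation of $|S|$. By (1), $\pi(q)$ depends only on the face containing $q$ in the arrangement of the spanned and vertical lines. So only $O(n^4)$ orderings occur, forming $O(n^8)$ pairs. If two fixed orderings have more than $5n\ln n$ inversions, the probability that $R$ contains none of them is at most

$$\exp\Big(-n\cdot 5n\ln n\Big/\tbinom n2\Big)\le n^{-10}.$$

Thus, with probability $1-O(n^{-2})$, any two of these orderings that agree on $R$ have at most $5n\ln n$ inversions. The orderings at the corners do agree on $R$, by Lemma 3, because the sampled lines miss $Q$. The expectation of $|S|$ is therefore $O(n\log n)+O(n^{-2})\cdot O(n^2)=O(n\log n)$. □

*Proof of Theorem 2.* Run Locate with the sidedness tool as guide. Then $\overline Q$ contains an optimum, and we apply the cell tool to the cell containing $Q$. □

### 4.3 From witnesses to a guide

**Lemma 5.** *Assume the hypotheses of Theorem 3. Given a line $\ell$, we can find a point $p$ and an open side of $\ell$ containing every $q$ with $f(q)<f(p)$, in expected time $O(n\log n+T_W(n)\log n+T_C(n))$.*

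*Proof.* We first minimize $f$ on $\ell$. Keep an open interval $I\subseteq\ell$, initially all of $\ell$, and start a separate run of Locate with the following guide. When asked about a line $\lambda$ that crosses $I$ at a single point $u$, the guide calls the witness tool at $u$. The witness contains one of the two closed rays of $\ell$ from $u$, and the guide deletes that ray from $I$. Whether or not there was such a crossing, $I$ now lies in a closed side of $\lambda$, and the guide names that side.

At the end $I$ lies in a closed cell, by Lemma 4. Being an open interval, it lies in a single face. Let $p$ minimize $f$ on $\overline I$, as found by the cell tool. A point of $\ell$ beyond an endpoint $u$ of $I$ lies in the witness at $u$, so its value is at least $f(u)\ge f(p)$. Hence $p$ minimizes $f$ on all of $\ell$.

Next we cover $\ell$ by at most three closed halfplanes in whose interiors $f\ge f(p)$.

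* Under (B), take the closures of the witnesses at the endpoints of $I$ and at one point of $I$.
* Under (A), take the limits of the witnesses at $p\pm\varepsilon d$, where $d$ is the direction of $\ell$. The witness at $p+\varepsilon d$ contains that point and does not have $p$ in its interior, so it contains the ray from $p+\varepsilon d$ in direction $d$. Its limit therefore contains the ray from $p$ in direction $d$. An interior point of the limit lies in the witness for small $\varepsilon$, so its value is at least $f(p+\varepsilon d)\ge f(p)$. The same holds for $-d$.

Let $C$ be the closed convex set left when the interiors of these halfplanes are removed from the plane. It contains every point better than $p$, and no such point is on $\ell$. If $C$ lies in a closed side of $\ell$, return $p$ and the interior of that side.

Otherwise $C$ has points on both sides of $\ell$, while its interior misses $\ell$. By convexity its interior is empty, so $C$ lies in a line $\ell'$. Minimize $f$ on $\ell'$ as above. The better of the two minimizers is a global optimum, and we return it with either side. □

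*Proof of Theorem 3.* Run Locate with Lemma 5 as guide, and record the $O(\log n)$ points it returns. Any point better than all of them lies in the final $Q$, which is inside a cell. So the best of the recorded points and the cell tool's answer for that cell is an optimum. The time bound follows from Lemmas 4 and 5.

Under (B), any two points of a face lie in each other's witnesses, so $f$ is constant on faces. We can then minimize over $\overline I$ by evaluating at most three points, and over $Q$ by evaluating one. The cell tool is not needed. □

### 4.4 Removing the randomness

Only Locate is randomized. Replacing it by the following procedure makes the bounds of Theorems 2 and 3 deterministic. The method is Cole's [8], in its multidimensional form (compare [1]). Here alone we use the sorting network of Ajtai, Komlós and Szemerédi [2], which has $D=O(\log n)$ layers on $n$ inputs and can be generated in $O(n\log n)$ time.

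**Lemma 6.** *For every guide, $Q$ can be brought inside a cell of the arrangement of $P$ deterministically, with $O(\log n)$ cuts and in $O(n\log n)$ time.*

*Proof.* Clear the vertical lines through the points of $P$, and then simulate the network on the slopes $s_i(q)$ for $q\in Q$. A comparator with inputs $i,j$ is *retired* when $\ell_{ij}$ is found to miss $Q$. By (1), its outcome is then the same throughout $Q$. A comparator is *active* if its inputs are known and it is not retired. Give a comparator in layer $t$ the weight $4^{-t}$.

Suppose there are $m\le n/2$ active comparators, of total weight $W$. For each one, of weight $w$, list $\lfloor2mw/W\rfloor$ copies of its line. The list has between $m$ and $2m$ entries. Lemma 2 identifies at least $m/8$ of them, which retires weight at least $(m/8)\cdot W/(2m)=W/16$. Each retired comparator activates at most two in later layers, and these have at most half its weight in total. So a round of two cuts and $O(n)$ time reduces $W$ to at most $31W/32$.

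Initially $W\le n$, and $W\ge4^{-D}$ until the simulation ends. Hence there are $O(\log n)$ rounds. At the end one ordering sorts the slopes for every $q\in Q$, so by (1) no spanned line meets the open set $Q$. □

### 4.5 Why witnesses need a condition

**Lemma 7.** *If the witness tool is unrestricted, an algorithm that accesses $f_P$ only through the witness and cell tools needs $\Omega(n^2)$ calls in expectation to minimize some level convex $f_P$.*

*Proof.* Take $P$ with no three points collinear and no two at the same height. A horizontal line above all vertices passes through $N=\binom n2+1$ cells. Inside these cells choose short vertical segments $\sigma_1,\dots,\sigma_N$, one per cell, with a common range of heights. Let $z$ be the point of $\sigma_J$ at height $t$, where $J$ and $t$ are uniform and independent. Put $f(z)=0$ and $f=1$ elsewhere. This function is level convex.

At a point $q$ whose height is not $t$, let the witness be the closed halfplane that avoids $z$ and is bounded by the horizontal line through $q$. At other points use any valid witness. Let the cell tool return $z$ if its region contains $z$, and otherwise a point fixed in advance for that region.

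Fix the algorithm's random bits. Until it finds $z$ or probes at height $t$, each call has at most two possible answers, so only countably many queries can arise. Almost surely none of them is a probe at height $t$, or infinitesimally near it. The witnesses then reveal nothing about $J$, and each call to the cell tool tests at most one value of $J$. The expected number of calls is therefore $\Omega(N)$. □
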